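# On estimating the diffusion function of a stochastic system with averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slow component of a two-scaled diffusion system is observed on $[0,1]$, continuously or with step $\Delta$. The hidden fast component is an autonomous ergodic diffusion with time scale $\varepsilon$, driven by an independent Wiener process. Both components are scalar and nondegenerate. We ask how accurately the *averaged diffusion coefficient* can be estimated at a point. Although this function is only assumed Lipschitz, a continuous record determines it at the parametric rate $\varepsilon^{1/2}$. For Hölder smoothness $\beta\ge1$, with $\varepsilon$ and $\beta$ known, we find the minimax rate in probability for every pair $(\varepsilon,\Delta)$. As $\Delta$ decreases, it equals in turn $\Delta^{\beta/(2\beta+1)}$, $\varepsilon^{\beta/(2\beta+1)}$, $(\varepsilon\Delta)^{1/8}$ and $\varepsilon^{1/2}$. The upper bounds hold wherever the local time of the path is locally bounded below. The matching lower bounds are proved at the starting point.

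**Keywords:** fast and slow components, averaging principle, diffusion coefficient, minimax rate, quadratic covariation, local time

**AMS subject classification:** Primary 62G05; Secondary 62M05, 60J60

## 1. Introduction

This paper deals with the two-scaled system

$$dX_t=f(X_t,Y_t)\,dt+g(X_t,Y_t)\,dw_t,\qquad X_0=0,\tag{1.1}$$

$$\varepsilon\,dY_t=F(Y_t)\,dt+\sqrt\varepsilon\,G(Y_t)\,dW_t,\qquad Y_0=y_0,\tag{1.2}$$

where $w,W$ are independent Wiener processes, $0<\varepsilon\le1$, and all coefficients are unknown. The data are $X_{i\Delta}$, $0\le i\le1/\Delta$. The value $\Delta=0$ stands for observation of the whole path $X_{[0,1]}$.

Let $p$ be the invariant density of $Y$. Put $v=g^2$ and write $\bar\phi(u)=\int\phi(u,y)p(y)\,dy$ for any function $\phi$. By the averaging principle (Khasminskii, 1968), $X$ is close in law to a diffusion with drift $\bar f$ and diffusion coefficient $\bar g=\sqrt{\bar v}$. In finance, $\bar g$ is the effective volatility of a model with a fast mean-reverting factor, see Fouque, Papanicolaou and Sircar (2000).

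Liptser and Spokoiny (2000) estimate $\bar f$. They leave $\bar g$ aside, since what they need to know about $g$ can be computed from a continuous path. Indeed, the quadratic variation gives $v(X_t,Y_t)$ exactly. It does not give $\bar v(x)$, because the fast variable is sampled only for a finite time, and mostly while $X$ is away from $x$. How well, then, can this second coefficient of the averaged equation be estimated?

Without a fast component the problem is classical. The rate is $\Delta^{\beta/(2\beta+1)}$ for smoothness $\beta$, see Florens-Zmirou (1993), Hoffmann (1999), Jacod (2000) and, for other observation frequencies, Chorowski (2018). For multiscale systems, coefficients depending on finitely many parameters are treated by Pavliotis and Stuart (2007), Papavasiliou, Pavliotis and Stuart (2009), Krumscheid, Pavliotis and Kalliadasis (2013), and Gailus and Spiliopoulos (2018). Saha and Ganguly (2026) learn the averaged drift nonparametrically. We know of no minimax result for the function $\bar v$.

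The path holds about $1/\varepsilon$ independent values of $Y$. One would therefore expect the regression rate $\varepsilon^{\beta/(2\beta+1)}$, with nothing gained by taking $\Delta$ below $\varepsilon$. This turns out to be wrong. With $\kappa=(6\beta-1)/(2\beta+1)$, the minimax rate under the conditions of Section 3.1 is

$$r(\varepsilon,\Delta)=\begin{cases}\Delta^{\beta/(2\beta+1)},&\varepsilon\le\Delta\le1,\\ \varepsilon^{\beta/(2\beta+1)},&\varepsilon^{\kappa}\le\Delta\le\varepsilon,\\ (\varepsilon\Delta)^{1/8},&\varepsilon^3\le\Delta\le\varepsilon^{\kappa},\\ \varepsilon^{1/2},&0\le\Delta\le\varepsilon^3.\end{cases}\tag{1.3}$$

Here $\beta\ge1$, the rate is understood in probability, and $x$ is the starting point, which the path is sure to visit. For Lipschitz coefficients the accuracy stalls at $\varepsilon^{1/3}$, starts to improve again at $\Delta=\varepsilon^{5/3}$, and becomes parametric at $\Delta=\varepsilon^3$. No ergodicity of $X$ is required.

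The reason is that the covariation of the path with its own volatility carries data on the *derivative* of $\bar v$. Two known ideas are used here. Hall and Yatchew (2007) showed that data on derivatives can give parametric rates in regression. Covariations of a process with its volatility are estimated in work on the leverage effect, see Wang and Mykland (2014) and Aït-Sahalia et al. (2017), and our statistic $D_j$ below is of their type. To obtain (1.3) we add adapted weights which make the random design uniform, an averaging bound which allows such irregular weights, and the lower bounds.

Section 2 constructs the estimator and Section 3 states its accuracy. Section 4 gives the minimax theorems and shows that the last two regimes depend on the independence of the noises. The proofs occupy Section 5, and two general tools are placed in the Appendix.

## 2. An estimator based on covariation

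We first argue informally, for a smooth $v$ and a continuous record. The process $Z_t=v(X_t,Y_t)$ is then observed. Since $w$ and $W$ are independent, Itô's formula gives

$$d\langle Z,X\rangle_t=v_x(X_t,Y_t)\,Z_t\,dt.$$

So $v_x(X_t,Y_t)$ is observed as well. Averaging replaces $\phi(X_t,Y_t)\,dt$ by $(\bar\phi/\bar v)(X_t)\,d\langle X\rangle_t$. Taking $\phi=v_x$ and $\phi=1$, we can estimate integrals of $(\log\bar v)'$ and of $1/\bar v$ against the occupation measure of $X$.

We need integrals against Lebesgue measure instead. Let $\Lambda_t(u)$ be the local time of $X$, so that $\int_0^t\phi(X_s)\,d\langle X\rangle_s=\int\phi(u)\Lambda_t(u)\,du$. Division by $\Lambda_1$ would produce anticipating weights. We prefer to use each level only until it has received a fixed amount $\lambda>0$ of local time. Put

$$\chi(z)=2\lambda^{-2}(\lambda-z)_+,\qquad\omega_t=\chi(\Lambda_t(X_t)).$$

By the extended occupation formula (Revuz and Yor, 1999, Exercise VI.1.15), for bounded Borel $\phi$,

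$$\int_0^1\phi(X_t)\,\omega_t\,d\langle X\rangle_t=\int\phi(u)\int_0^{\Lambda_1(u)}\chi(z)\,dz\,du.\tag{2.1}$$

The inner integral equals one wherever $\Lambda_1(u)\ge\lambda$. On a window $J=[x,x+h]$ we can thus estimate

$$S(u)=\log\frac{\bar v(u)}{\bar v(x)},\qquad I=\int_J\frac{du}{\bar v(u)}.$$

These quantities determine the target with no approximation error, whatever $h$ is:

$$\bar v(x)=I^{-1}\int_Je^{-S(u)}\,du.\tag{2.2}$$

We now give the formal definition, for $\Delta>0$. A continuous record is simply sampled. Fix an integer $k\ge1$ and set

$$\ell=k\Delta,\qquad\delta=\sqrt\ell,\qquad t_j=j\ell,\qquad x_j=X_{t_j},\qquad n=\lfloor1/\ell\rfloor.$$

The empirical volatility and the normalized empirical covariation are

$$\hat Z_j=\frac1\ell\sum_{i=jk}^{(j+1)k-1}(X_{(i+1)\Delta}-X_{i\Delta})^2,\qquad D_j=\frac{(x_{j+1}-x_j)(\hat Z_{j+1}-\hat Z_{j-1})}{\hat Z_{j-1}\vee L^{-1}},$$

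where $L^{-1}$ and $L$ are the bounds for $v$ from Section 3.1. Let $[u]$ be the point of $\delta\mathbb Z$ nearest to $u$. Following Tanaka's formula, define

$$\hat\Lambda_j(u)=|x_j-u|-|u|-\sum_{i<j}\operatorname{sgn}(x_i-u)(x_{i+1}-x_i)\ge0,\qquad\hat\omega_j=\chi\big(\hat\Lambda_j([x_j])\big).$$

Finally,

$$\hat S(u)=\sum_{j=2}^{n-2}1_{[x,u]}(x_j)\,\hat\omega_jD_j,\qquad\hat I=\ell\sum_{j=2}^{n-2}1_J(x_j)\,\hat\omega_j,\qquad\hat v_{k,h}=\hat I^{-1}\int_Je^{-\hat S(u)}du.\tag{2.3}$$

In the last formula $\hat S(u)$ is truncated to $[-L^2,L^2]$, and the result is truncated to $[L^{-1},L]$. If $\hat I=0$, we set $\hat v_{k,h}=L$.

## 3. Accuracy of the estimator

### 3.1. Conditions

Fix $L\ge2$ and $\beta\ge1$, and put $m=\lceil\beta\rceil-1$. The class $\Theta_\beta$ consists of all $\theta=(f,g,F,G,y_0)$ with the following properties.

**(S)** The function $f$ is locally Lipschitz and $|f(u,y)|\le L(1+|u|+|y|)$. Also $g=\sqrt v$, where $L^{-1}\le v\le L$ and $v$ is $L$-Lipschitz in each variable.

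**(F)** The functions $F,G$ are $L$-Lipschitz, $|F(0)|\le L$, $|y_0|\le L$, and

$$L^{-1}\le G^2\le L,\qquad yF(y)\le L-y^2/L.$$

**(H)** $|\bar v^{(m)}(u)-\bar v^{(m)}(u')|\le L|u-u'|^{\beta-m}$ for all $u,u'$.

For $\beta=1$, (H) follows from (S). Up to the sign of $g$, each system considered by Liptser and Spokoiny (2000) belongs to $\Theta_1$ for some $L$. Under (F),

$$p(y)=\text{const}\cdot G^{-2}(y)\exp\Big(2\int_0^yF/G^2\Big).\tag{3.1}$$

### 3.2. The error bound

For $\lambda>0$ and $0<\rho\le1$, introduce the event

$$\mathcal A=\{\Lambda_1(u)\ge\lambda\ \text{ for all }|u-x|\le\rho\}.$$

The letters $C,c$ denote positive constants depending only on $L,\beta,\lambda,\rho$ and the kernels chosen below.

**THEOREM 3.1.** *Let $0<\ell=k\Delta\le\varepsilon$ and $0<h\le\rho$, and put*

$$R=\sqrt{\frac\varepsilon h}+\sqrt{h\Big(\frac1k+\frac\ell\varepsilon\Big)}+\ell^{1/4}+\frac{\sqrt\ell}h.$$

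*Then for all $\theta\in\Theta_1$, $x\in\mathbb R$ and $z\ge2$,*

$$P_\theta\big(|\hat v_{k,h}-\bar v(x)|>zR,\ \mathcal A\big)\le C/\log z.$$

*If $f=0$, then moreover $E_\theta|\hat v_{k,h}-\bar v(x)|1_{\mathcal A}\le CR$.*

The first term of $R$ is the error of averaging over the time spent in $J$. The second is the error of the covariation, accumulated across $J$. The bandwidth thus balances two stochastic errors. The remaining terms come from discretizing the weights.

With a continuous record, take $h=\rho$ and any $k\ge1/\varepsilon$ and $\ell\le\varepsilon^2$. Then $R\le C\sqrt\varepsilon$. This choice requires only a lower bound for $\varepsilon$.

### 3.3. Remarks on the event $\mathcal A$

Some restriction of this kind is needed, since the path may never come near $x$. Events of this form are customary for a fixed observation time, see Hoffmann (1999).

At the starting point $x=0$ the restriction can be removed, because

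$$\sup_{\varepsilon}\sup_{\theta\in\Theta_1}P_\theta(\mathcal A^c)\to0\qquad\text{as }\lambda,\rho\to0.\tag{3.2}$$

This is checked in Section 5.1.

## 4. The optimal rate

### 4.1. The choice of the estimator

If $\Delta\le\varepsilon^\kappa$, we use (2.3). When $\Delta<\varepsilon^3$, we first thin the data to a step in $[\varepsilon^3,2\varepsilon^3]$, again denoted by $\Delta$. We then take

$$k=\lfloor\sqrt{\varepsilon/\Delta}\rfloor,\qquad h=\rho\sqrt{\varepsilon k}.\tag{4.1}$$

If $\Delta>\varepsilon^\kappa$, a local polynomial smoother suffices. Let $\ell$ be a multiple of $\Delta$ between $\varepsilon\vee\Delta$ and $2(\varepsilon\vee\Delta)$, and let $h=\rho\ell^{1/(2\beta+1)}$. Fix a smooth kernel $K\ge0$ supported in $[-1,1]$, with $K(0)=1$. Minimize

$$\sum_{j=0}^{n-1}K\Big(\frac{x_j-x}h\Big)\Big\{\frac{(x_{j+1}-x_j)^2}\ell-\Pi\Big(\frac{x_j-x}h\Big)\Big\}^2$$

over polynomials $\Pi$ of degree at most $m$. The estimate is $\Pi(0)$, truncated to $[L^{-1},L]$.

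Denote the resulting estimator by $\hat v$, and set $\hat v=1$ whenever these rules do not define it uniquely.

**THEOREM 4.1.** *For all $0<\varepsilon\le1$, $0\le\Delta\le1$, $\theta\in\Theta_\beta$, $x\in\mathbb R$ and $z\ge2$,*

$$P_\theta\big(|\hat v-\bar v(x)|>z\,r(\varepsilon,\Delta),\ \mathcal A\big)\le C/\log z.$$

### 4.2. The lower bound

**THEOREM 4.2.** *For each $\alpha<1/2$ there is $c_\alpha>0$, depending only on $\alpha,\beta,L$, such that for all $0<\varepsilon\le1$, $0\le\Delta\le1$ and every estimator $\tilde v$,*

$$\sup_{\theta\in\Theta_\beta}P_\theta\big(|\tilde v-\bar v(0)|>c_\alpha r(\varepsilon,\Delta)\big)>\alpha.$$

Together with (3.2), the two theorems answer our question.

**COROLLARY 4.1.** *For each $0<\alpha<1/2$, uniformly in $0<\varepsilon\le1$ and $0\le\Delta\le1$,*

$$\inf\Big\{t:\ \inf_{\tilde v}\sup_{\theta\in\Theta_\beta}P_\theta(|\tilde v-\bar v(0)|>t)\le\alpha\Big\}\asymp r(\varepsilon,\Delta).$$

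The same holds for $\bar g(0)$, since $L^{-1}\le\bar v\le L$. The estimators may depend on $\varepsilon,\beta,L$. We do not study adaptation to these parameters.

### 4.3. The role of independence

Enlarge $\Theta_\beta$ by allowing the fast equation

$$dY_t=\varepsilon^{-1}F(Y_t)\,dt+\varepsilon^{-1/2}G(Y_t)\,dW_t+H(X_t,Y_t)\,dw_t,$$

where $H$ is an unknown smooth function, subject only to $|H|\le1$. The target is still defined through (3.1). The new term is smaller than the main noise by a factor $\sqrt\varepsilon$. Nevertheless it removes the last two regimes of (1.3).

**THEOREM 4.3.** *Over the enlarged class, and for $\Delta=0$, Theorem 4.2 holds with $\varepsilon^{\beta/(2\beta+1)}$ in place of $r(\varepsilon,0)$.*

## 5. Proofs

Throughout, $\varphi_s$ is the centered normal density with variance $s$. Propositions 6.1 and 6.2 are proved in the Appendix.

### 5.1. Reduction to zero drift

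Let $\theta^\circ$ be $\theta$ with $f$ replaced by zero. The target is unchanged. By (S) and (F), $E_\theta(X_t^2+Y_t^2)\le C$ on $[0,1]$. By Girsanov's theorem, the Kullback–Leibler divergence of $P_\theta$ from $P_{\theta^\circ}$ equals $\frac12E_\theta\int_0^1(f^2/v)(X_t,Y_t)\,dt\le C$. The entropy inequality then gives, for every event $\mathcal B$,

$$P_\theta(\mathcal B)\le C\big/\log\big(1/P_{\theta^\circ}(\mathcal B)\big).\tag{5.1}$$

It therefore suffices to prove the moment bound of Theorem 3.1, and to prove Theorem 4.1 for $f=0$ with $Cz^{-1/2}$ on the right. **From now on $f=0$.**

We have $X_t=B_{A_t}$, where $B$ is a Brownian motion and $A_t=\langle X\rangle_t\in[t/L,Lt]$. Hence $\Lambda_t=\Lambda^B_{A_t}$, where $\Lambda^B$ is the local time of $B$. The function $\Lambda^B_{1/L}$ is continuous and a.s. positive at zero. Together with (5.1), this proves (3.2).

Let $\mathcal G_t$ be generated by $w_{[0,t]}$ and the *whole* path of $Y$. Then $X$ is a $\mathcal G$-martingale. By Proposition 6.1,

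$$P(X_t\in du\mid\mathcal G_s)\le C\varphi_{2L(t-s)}(u-X_s)\,du\le C(t-s)^{-1/2}du.\tag{5.2}$$

In particular, for $j\ge1$, $t_j\le s\le t_{j+2}$ and any $u$,

$$P(u\text{ lies between }x_j\text{ and }X_s)\le C\delta\,t_j^{-1/2}.\tag{5.3}$$

We shall often sum such bounds using $\ell\sum_{j=1}^nt_j^{-1/2}\le2$.

In Sections 5.2–5.4 we assume $\delta\le h$ and $\ell\le1/4$, since otherwise $R\ge c$ and Theorem 3.1 is trivial. Sums over $j$ run from $2$ to $n-2$.

### 5.2. An upper bound for the error of the weights

**LEMMA 5.1.** *For every interval $J'\subset J$,*

$$\sum_jE\int_{t_j}^{t_{j+2}}\big|1_{J'}(x_j)\hat\omega_j-1_{J'}(X_s)\omega_s\big|\,ds\le C(h\sqrt\delta+\delta).$$

*Proof.* The function $\chi$ is bounded and Lipschitz on $[0,\infty)$. So the integrand is at most

$$C|1_{J'}(x_j)-1_{J'}(X_s)|+C1_J(x_j)\big|\hat\Lambda_j([x_j])-\Lambda_s(X_s)\big|.$$

By (5.3), the first term contributes at most $C\delta$. To treat the second, define for $u\in\delta\mathbb Z$

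$$e(u)=\max_{j\le n}|\hat\Lambda_j(u)-\Lambda_{t_j}(u)|,\qquad o(u)=\sup_{t\le1,\ |u'-u|\le\delta}|\Lambda_t(u')-\Lambda_t(u)|,$$

and $N(u)=\ell\sum_j1\{[x_j]=u\}$. We claim that

$$Ee(u)^2\le C\delta,\qquad Eo(u)^2\le C\delta,\qquad EN(u)^2\le C\delta^2.\tag{5.4}$$

By Tanaka's formula,

$$\hat\Lambda_j(u)-\Lambda_{t_j}(u)=\sum_{i<j}\int_{t_i}^{t_{i+1}}\{\operatorname{sgn}(X_s-u)-\operatorname{sgn}(x_i-u)\}\,dX_s.$$

Doob's inequality and (5.3) give the first bound. The second follows from Kolmogorov's criterion on $[u-\delta,u+\delta]$ and the standard estimate

$$E\sup_{a\le L}|\Lambda_a^B(u')-\Lambda_a^B(u'')|^4\le C|u'-u''|^2$$

(Revuz and Yor, 1999, Section VI.1). The third follows by expanding the square and applying (5.2) twice.

On the event $[x_j]=u$, we bound $|\hat\Lambda_j(u)-\Lambda_s(X_s)|$ by

$$|\hat\Lambda_j(u)-\Lambda_{t_j}(u)|+|\Lambda_{t_j}(u)-\Lambda_{t_j}(X_s)|+\sup_{u'}(\Lambda_{t_{j+2}}-\Lambda_{t_j})(u')$$

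and condition on $\mathcal G_{t_j}$. The first term is measurable and at most $e(u)$. In the second, the function $\Lambda_{t_j}$ is measurable. Passing from $u$ to $X_s$ along the grid and using (5.2), we bound its conditional mean by $C\sum_{i\in\mathbb Z}\exp(-ci^2)\,o(u+i\delta)$. The third has conditional mean at most $C\delta$, by time change and Brownian scaling.

After summation over $j$, the contribution of the point $u$ is therefore at most

$$C\,E\,N(u)\Big\{e(u)+\sum_i\exp(-ci^2)\,o(u+i\delta)+\delta\Big\}\le C\delta^{3/2},$$

by (5.4) and the Cauchy–Schwarz inequality. At most $3h/\delta$ grid points are involved. ∎

### 5.3. An upper bound for the error of the covariation

Fix a Borel version $v_x$ of the partial derivative of $v$, with $|v_x|\le L$. Put

$$\xi_j=D_j-\int_{t_{j+1}}^{t_{j+2}}v_x(X_s,Y_s)\,ds,\qquad\sigma^2=\frac1k+\frac\ell\varepsilon.$$

**LEMMA 5.2.** *If $c_j$ is $\mathcal G_{t_j}$-measurable and $|c_j|\le1_J(x_j)$, then $E|\sum_jc_j\xi_j|\le C\sigma\sqrt h$.*

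*Proof.* Write $E_j=E(\cdot\mid\mathcal G_{t_j})$ and $Z_t=v(X_t,Y_t)$. Set

$$\eta_j=k^{-1/2}+\delta+\sup_{s,t\in[t_{j-1},t_{j+2}]}|Y_s-Y_t|,\qquad d_j=|\hat Z_{j-1}-Z_{t_j}|.$$

The variable $\eta_j$ is $\mathcal G_0$-measurable. Since $\ell\le\varepsilon\le1$, equation (1.2) gives $E\eta_j^2\le C\sigma^2$.

The difference $\hat Z_i-\ell^{-1}\int_{t_i}^{t_{i+1}}Z_s\,ds$ is an average of $k$ martingale differences with bounded conditional fourth moments. The Burkholder inequalities and (S) thus give

$$E_{j-1}d_j^4\le C\eta_j^4,\qquad E_j(\hat Z_{j+1}-Z_{t_j})^4\le C\eta_j^4.\tag{5.5}$$

Consequently

$$E_j\xi_j^2\le C\ell(\eta_j+d_j)^2.\tag{5.6}$$

We next compute the conditional mean. As $X$ is a martingale, the numerator of $D_j$ has conditional mean

$$\frac1\ell\int_{t_{j+1}}^{t_{j+2}}E_j\big[(x_{j+1}-x_j)\{v(X_s,Y_s)-v(x_j,Y_s)\}\big]\,ds.\tag{5.7}$$

Given $\mathcal G_{t_j}$, let $\mathcal N_1,\mathcal N_2$ be independent centered normal variables with variances

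$$\Sigma_1=\int_{t_j}^{t_{j+1}}v(x_j,Y_t)\,dt,\qquad\Sigma_2=\int_{t_{j+1}}^sv(x_j,Y_t)\,dt.$$

By (6.1) and (6.2), their joint density differs from that of $(x_{j+1}-x_j,\ X_s-x_{j+1})$ by at most

$$C(\delta+|z_1|)\,\varphi_{2L\ell}(z_1)\,\varphi_{2L(s-t_{j+1})}(z_2).$$

We pass to the normal law, integrate by parts, and pass back. This shows that the integrand in (5.7) equals

$$\begin{aligned}E_j\big[\mathcal N_1v(x_j+\mathcal N_1+\mathcal N_2,Y_s)\big]+O(\delta^3)&=\Sigma_1E_jv_x(x_j+\mathcal N_1+\mathcal N_2,Y_s)+O(\delta^3)\\&=\Sigma_1E_jv_x(X_s,Y_s)+O(\delta^3).\end{aligned}$$

Only the boundedness of $v_x$ was used. The denominator of $D_j$ is $\mathcal G_{t_j}$-measurable, is at least $1/L$, and differs from $\Sigma_1/\ell$ by at most $C\eta_j+d_j$. Hence

$$|E_j\xi_j|\le C\ell(\eta_j+d_j).\tag{5.8}$$

By (5.2),

$$P(x_j\in J\mid\mathcal G_{t_{j-1}})^{1/2}\le C\exp\{-c\operatorname{dist}(x_{j-1},J)^2/\ell\},$$

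and the mean of the right side given $\mathcal G_0$ is at most $Ch\,t_{j-1}^{-1/2}$. The conditional Cauchy–Schwarz inequality and (5.5) now yield

$$E\,1_J(x_j)(\eta_j+d_j)^i\le Ch\,t_{j-1}^{-1/2}\sigma^i,\qquad i=1,2.$$

By (5.8), $E|\sum_jc_jE_j\xi_j|\le Ch\sigma$. The variables $c_j(\xi_j-E_j\xi_j)$ form martingale differences along even $j$, and also along odd $j$. By (5.6), each of these two sums has second moment at most $Ch\sigma^2$. ∎

### 5.4. Proof of Theorem 3.1

Let $u\in J$. By Lemmas 5.1 and 5.2, the untruncated $\hat S(u)$ satisfies

$$E\Big|\hat S(u)-\int_0^11_{[x,u]}(X_s)\,\omega_s\,v_x(X_s,Y_s)\,ds\Big|\le C(\sigma\sqrt h+h\sqrt\delta+\delta).$$

The blocks omitted at the ends of $[0,1]$ contribute only $C\ell$.

The weight in this integral equals $\Omega_{A_s}$, where $\Omega_a=1_{[x,u]}(B_a)\chi(\Lambda_a^B(B_a))$ depends on $B$ alone. By Proposition 6.2, the integral differs in $L^1$ by at most $C\sqrt{\varepsilon h}$ from

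$$\int_0^11_{[x,u]}(X_s)\,\omega_s\,\frac{\bar v'(X_s)}{\bar v(X_s)}\,d\langle X\rangle_s.$$

Here we used that the average of $v_x$ equals $\bar v'$ almost everywhere. By (2.1), the last integral equals $S(u)$ on $\mathcal A$. Truncation does not increase the error, since $|S(u)|\le L^2$.

The same argument with $1$ in place of $v_x$ applies to $\hat I$, and Lemma 5.2 is then not needed. With $b=h\sqrt\delta+\delta+\sqrt{\varepsilon h}$, we obtain

$$E|\hat S(u)-S(u)|1_{\mathcal A}\le C(\sigma\sqrt h+b),\qquad E|\hat I-I|1_{\mathcal A}\le Cb.$$

Recall (2.2) and note that $I\ge h/L$. Considering the cases $\hat I\ge I/2$ and $\hat I<I/2$ separately, we get

$$|\hat v_{k,h}-\bar v(x)|\le\frac Ch\Big(\int_J|\hat S(u)-S(u)|\,du+|\hat I-I|\Big).$$

The mean of the right side on $\mathcal A$ is at most $C(\sigma\sqrt h+b/h)=CR$. ∎

### 5.5. Proof of Theorem 4.1

The error never exceeds $L$, so we may assume that $r=r(\varepsilon,\Delta)$ is small.

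*The case $\Delta\le\varepsilon^\kappa$.* Under (4.1) we have $\ell\le\varepsilon/k$ and $h\le\rho$. The first three terms of $R$ are at most $C(\varepsilon/k)^{1/4}$, and the fourth is at most $C/k$. Since $\kappa\ge5/3$, we have $\varepsilon k^3\ge c$, so $1/k\le C(\varepsilon/k)^{1/4}$. Finally $(\varepsilon/k)^{1/4}\asymp r$, and Theorem 3.1 applies.

*The case $\Delta>\varepsilon^\kappa$.* Now $\varepsilon\le\ell\le Ch^3$. Let $T(u)=K(\frac{u-x}h)(\frac{u-x}h)^i$ with $0\le i\le m$. We show that

$$E\Big|\sum_{j=0}^{n-1}T(x_j)\{(x_{j+1}-x_j)^2-\ell\bar v(x_j)\}\Big|\le C\sqrt{\ell h}.\tag{5.9}$$

By (5.2), $\ell\sum_jP(|x_j-x|\le h)\le Ch$, and

$$\sum_jE\int_{t_j}^{t_{j+1}}\big(1\{|x_j-x|\le h\}+1\{|X_s-x|\le h\}\big)|X_s-x_j|\,ds\le Ch\delta.\tag{5.10}$$

Replacing $(x_{j+1}-x_j)^2$ by $\int_{t_j}^{t_{j+1}}Z_s\,ds$ changes the sum in (5.9) by a martingale with variance at most $C\ell h$. Put $v^\circ=v-\bar v$. Up to a remainder controlled by (5.10), $T(x_j)\{Z_s-\bar v(x_j)\}$ equals

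$$T(X_s)v^\circ(X_s,Y_s)-\{T(X_s)-T(x_j)\}v^\circ(x_j,Y_s).$$

By Proposition 6.2, the integral of the first term over $[0,t_n]$ has $L^1$ norm at most $C(\sqrt{\varepsilon h}+\ell)$. Up to sign, the second term integrates to $\int_0^{t_n}\varrho_t\,dT(X_t)$, where

$$\varrho_t=\int_t^{t_{j+1}}v^\circ(x_j,Y_s)\,ds\qquad\text{for }t_j<t\le t_{j+1}.$$

The process $\varrho$ is $\mathcal G$-predictable and bounded by $L\ell$. By Itô's formula, this integral has $L^1$ norm at most $C\ell(h^{-1/2}+h^{-1})\le C\sqrt{\ell h}$. This proves (5.9).

Let $\mathbf K(u)$ be the matrix $(K(u)u^{i+i'})_{0\le i,i'\le m}$, and put

$$\mathbf M=\frac\ell h\sum_j\mathbf K\Big(\frac{x_j-x}h\Big),\qquad\mathbf M^*=\frac1h\int_0^1\mathbf K\Big(\frac{X_t-x}h\Big)dt.$$

On $\mathcal A$, the occupation formula gives $\mathbf M^*\succeq(\lambda/L)\int\mathbf K(u)\,du$, and the right side is positive definite. By (5.10), $E\|\mathbf M-\mathbf M^*\|\le C\delta/h\le C\sqrt r$. So $\|\mathbf M^{-1}\|\le C$ on $\mathcal A$, outside an event of probability at most $C\sqrt r$.

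The smoother reproduces the Taylor polynomial of $\bar v$. By (5.9) and (H), when $\|\mathbf M^{-1}\|\le C$ its error is bounded by a variable with mean at most $C(\sqrt{\ell/h}+h^\beta)\le Cr$. The probability in the theorem is thus at most $C/z+C\sqrt r$. It vanishes if $zr>L$, and so it is always at most $Cz^{-1/2}$. ∎

### 5.6. Proof of Theorem 4.2

For each small $c_0>0$ we construct two systems in $\Theta_\beta$. Their values $\bar v(0)$ will differ by at least $cc_0r$, and the laws of their data will be within $Cc_0$ in total variation. Every estimator then errs by more than $cc_0r/3$, under one of the two systems, with probability at least $(1-Cc_0)/2$. This implies the theorem.

We always take $f=0$ and $G=1$. Unless stated otherwise, $F(y)=-y$ and $y_0=0$. Put

$$\Psi(y)=1+\tfrac14\tanh y,\qquad\bar\Psi(z)=\int\Psi(y+z)\varphi_{1/2}(y)\,dy.$$

Both functions have bounded derivatives of all orders, and their first derivatives are at least $c$ on $[0,1]$.

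**The case $\Delta\le\varepsilon^3$.** Take $v(u,y)=\Psi(y)$. Compare $F(y)=-y$ with $F(y)=\gamma-y$, where $\gamma=c_0\sqrt\varepsilon$. The targets are $\bar\Psi(0)$ and $\bar\Psi(\gamma)$. The divergence between the laws of $(X,Y)$ is $\gamma^2/(2\varepsilon)=c_0^2/2$, and Pinsker's inequality applies.

**The case $\varepsilon^3\le\Delta\le\varepsilon$.** Put $k=\lfloor\sqrt{\varepsilon/\Delta}\rfloor$, $\ell=k\Delta$ and

$$h=\max\{\varepsilon^{1/(2\beta+1)},\sqrt{\varepsilon k}\},\qquad\gamma=c_0\sqrt{\varepsilon/h},\qquad\zeta(u)=\gamma K(u/h).$$

Then $\ell\le h^2\le1$, $\varepsilon/\ell\le4k$, and

$$c_0r\le\gamma\le c_0h^\beta,\qquad\gamma^2\Big(\frac h\varepsilon+\frac kh+\frac1{h^2}\Big)\le3c_0^2.\tag{5.11}$$

Let $P_0$ correspond to $v=\Psi(y)$. Let $P_1$ correspond to $v=\Psi(y+\zeta(u))$ with $y_0=-\gamma$. The averaged functions are $\bar\Psi(0)$ and $\bar\Psi(\zeta(u))$. By (5.11), both systems belong to $\Theta_\beta$ for small $c_0$, and the targets differ by at least $cc_0r$.

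We compare the two systems through an intermediate law. The idea is to hide the slow variation of $\zeta(X_t)$ in the fast process and its rapid variation in the sampling error.

*Step 1: splitting the perturbation.* Let $\zeta_t^*$ be piecewise linear, with $\zeta_0^*=\gamma$ and $\zeta^*_{t_{j+1}}=\zeta(X_{t_j})$ for $j\ge0$. On $[t_j,t_{j+1}]$ it is determined by the observations up to time $t_j$.

Consider any law under which $X$ is a continuous martingale with $d\langle X\rangle_t/dt\in[3/4,5/4]$. Then $E\int_0^11\{|X_t|\le h\}\,dt\le Ch$. Since $\ell\le h^2$, Itô's formula gives, for $0\le t-s\le2\ell$,

$$E\{\zeta(X_t)-\zeta(X_s)\}^2\le C\frac{\gamma^2}{h^2}\,E\int_s^t1\{|X_{t'}|\le h\}\,dt'.$$

Put $e_i=\sup_{i\Delta\le t\le(i+1)\Delta}|\zeta(X_{i\Delta})-\zeta_t^*|$. Each $e_i$ is bounded by two increments of this kind, and each time point is covered by at most $Ck$ of them. The slopes of $\zeta^*$ are such increments divided by $\ell$, and $|\zeta^*_t-\zeta(X_t)|$ is again bounded by two of them. Summation gives

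$$\sum_iEe_i^2\le C\frac{k\gamma^2}h,\qquad E\int_0^1(\dot\zeta_t^*)^2dt\le C\frac{\gamma^2}{h\ell},\qquad E\int_0^1(\zeta_t^*)^2dt\le C\gamma^2h.\tag{5.12}$$

*Step 2: the slow variation.* Under $P_1$, the process $Y^*=Y+\zeta^*$ starts at zero and satisfies

$$dY_t^*=-\varepsilon^{-1}Y_t^*\,dt+\varepsilon^{-1/2}dW_t^*,\qquad dW_t^*=dW_t+\sqrt\varepsilon\,(\zeta_t^*/\varepsilon+\dot\zeta_t^*)\,dt.$$

The added drift is bounded and adapted. Girsanov's theorem provides a law $Q$ under which $w,W^*$ are independent Wiener processes. By (5.11) and (5.12),

$$\mathrm{KL}(P_1\|Q)=\frac\varepsilon2E_1\int_0^1(\zeta_t^*/\varepsilon+\dot\zeta_t^*)^2dt\le C\gamma^2\Big(\frac h\varepsilon+\frac kh\Big)\le Cc_0^2.$$

*Step 3: the rapid variation.* Under $Q$, the process $Y^*$ is independent of $w$ and has the law of $Y$ under $P_0$. Moreover,

$$dX_t=\Psi^{1/2}\big(Y_t^*+\zeta(X_t)-\zeta_t^*\big)\,dw_t.$$

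Condition on $Y^*$ and on $X_0,\dots,X_{i\Delta}$. On the next sampling interval, $X$ is a diffusion covered by Proposition 6.1, with $L_0=C\gamma/h$ and $V^*=4/3$. Let $q_i$ be the conditional density of its increment, and put $\Sigma_i=\int_{i\Delta}^{(i+1)\Delta}\Psi(Y_t^*)\,dt$. By (6.1) and (6.2),

$$|q_i-\varphi_{\Sigma_i}|\le C\big(\gamma\sqrt\Delta/h+e_i\big)\varphi_{4\Delta/3}.$$

As $3\Delta/4\le\Sigma_i\le5\Delta/4$, we have $\int\varphi_{4\Delta/3}^2/\varphi_{\Sigma_i}\le C$. Bounding the divergence by the $\chi^2$ distance gives

$$\mathrm{KL}(q_i\|\varphi_{\Sigma_i})\le C(\gamma^2\Delta/h^2+e_i^2).\tag{5.13}$$

Under $P_0$, given the same fast path, the increment has density exactly $\varphi_{\Sigma_i}$. Apply the chain rule to the fast path and the successive observations, and use (5.12) under $Q$. The divergence between the laws of the data under $Q$ and $P_0$ is then at most $C\gamma^2(h^{-2}+k/h)\le Cc_0^2$. Two applications of Pinsker's inequality finish this case.

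**The case $\Delta\ge\varepsilon$.** This is the classical bound, and we include the short argument. Put $h=\Delta^{1/(2\beta+1)}$, $\gamma=c_0h^\beta$ and $\zeta(u)=\gamma K(u/h)$. Compare $v=1$ with $v=\Psi(\zeta(u))$. Inequality (5.13) holds with $\Sigma_i=\Delta$ and $e_i=|\zeta(X_{i\Delta})|$. By (5.2), the total divergence is at most $C\gamma^2(h^{-2}+h/\Delta)\le Cc_0^2$. ∎

### 5.7. Proof of Theorem 4.3

Take $h=\varepsilon^{1/(2\beta+1)}$ and $\gamma=c_0h^\beta$, and define $\zeta$ and $P_1$ as in the second case above. This time put $Y^*=Y+\zeta(X)$. Then $dX_t=\Psi^{1/2}(Y_t^*)\,dw_t$ and

$$dY_t^*=-\varepsilon^{-1}Y_t^*\,dt+\varepsilon^{-1/2}dW_t^*+\zeta'(X_t)\Psi^{1/2}(Y_t^*)\,dw_t,$$

where

$$dW_t^*=dW_t+\sqrt\varepsilon\,\{\zeta(X_t)/\varepsilon+\tfrac12\zeta''(X_t)\Psi(Y_t^*)\}\,dt.$$

Let $Q$ make $w,W^*$ independent Wiener processes. Under $Q$, the pair $(X,Y^*)$ is a system of the enlarged class, with $|H|\le Cc_0$ and target $\bar\Psi(0)$. The target of $P_1$ is $\bar\Psi(\gamma)$. Since $\varepsilon\le h^2$,

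$$\mathrm{KL}(P_1\|Q)\le C\varepsilon h\gamma^2(\varepsilon^{-2}+h^{-4})\le Cc_0^2.$$

The two-point argument applies again. ∎

## 6. Appendix. Gaussian approximation and averaging

### 6.1. Transition densities

The first result is a form of the classical parametrix estimate. We recall the argument to show how it depends on the Lipschitz constant.

**PROPOSITION 6.1.** *Let $V(t,u)$ be uniformly continuous and $L_0$-Lipschitz in $u$, with $L_0\le L$ and $0<V_-\le V\le V_+<V^*$. For $0\le s<t\le1$, the transition density of $d\xi_t=V^{1/2}(t,\xi_t)\,dw_t$ satisfies*

$$|q(s,z;t,u)-\varphi_\Sigma(u-z)|\le CL_0\sqrt{t-s}\;\varphi_{V^*(t-s)}(u-z),\qquad\Sigma=\int_s^tV(t',z)\,dt',\tag{6.1}$$

*where $C$ depends only on $L,V_-,V_+,V^*$.*

*Proof.* Differentiation with respect to the variance gives

$$|\varphi_{bt}-\varphi_{b't}|\le C|b-b'|\varphi_{V^*t},\qquad b,b'\in[V_-,V_+].\tag{6.2}$$

Let $q_0(s,z;t,u)$ be the centered normal density with variance $\int_s^tV(t',u)\,dt'$, evaluated at $u-z$. Put $q_1=\frac12\{V(s,z)-V(s,u)\}\partial_z^2q_0$. Levi's expansion (Friedman, 1964, Chapter 9) states that $q=\sum_{i\ge0}q_0\otimes q_1^{\otimes i}$, where $\otimes$ is convolution in time and space.

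We have $|q_1|\le CL_0(t-s)^{-1/2}\varphi_{V^*(t-s)}(u-z)$. The $i$-th term of the series is therefore at most

$$C\,\frac{(CL_0\sqrt{t-s})^i}{\Gamma(1+i/2)}\,\varphi_{V^*(t-s)}(u-z).$$

Summing over $i\ge1$ gives (6.1) with $q_0$ in place of $\varphi_\Sigma$. To compare these two functions, apply (6.2) with a constant strictly between $V_+$ and $V^*$, and absorb the factor $|u-z|/\sqrt{t-s}$ into the wider Gaussian. ∎

### 6.2. Averaging with irregular weights

The next bound needs no continuity of the weight or of the averaged function. As before, $X_t=B_{A_t}$ with $A=\langle X\rangle$, the system being continued beyond time one.

**PROPOSITION 6.2.** *Assume (S), (F) and $f=0$. Let $\phi(u,y)$ be bounded and Borel. Let $\Omega_a$ be a jointly measurable function of $a$ and of the path $B$, with $|\Omega_a|\le1\{|B_a-x|\le h\}$. Then*

$$E\Big|\int_0^1\Omega_{A_t}\phi(X_t,Y_t)\,dt-\int_0^{A_1}\Omega_a\frac{\bar\phi(B_a)}{\bar v(B_a)}\,da\Big|\le C\|\phi\|_\infty\sqrt{\varepsilon h}.$$

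*Proof.* We may take $\|\phi\|_\infty=1$. Put $\|\Omega\|^2=\int_0^L\Omega_a^2\,da$, so that $E\|\Omega\|^2\le Ch$.

*Step 1: conditioning on $B$.* Let $\tau$ be the inverse of $A$. Put $\tilde Y_a=Y_{\tau_a}$ and $\tilde W_a=\int_0^{\tau_a}g(X_t,Y_t)\,dW_t$. By Lévy's characterization, $B$ and $\tilde W$ are independent Brownian motions. Also

$$d\tilde Y_a=\frac{F(\tilde Y_a)}{\varepsilon v(B_a,\tilde Y_a)}\,da+\frac{G(\tilde Y_a)}{\sqrt{\varepsilon v(B_a,\tilde Y_a)}}\,d\tilde W_a.$$

This equation has a unique strong solution. Hence, given $B$, the process $\tilde Y$ is a diffusion with generator

$$\frac{\mathcal L}{\varepsilon v(B_a,y)},\qquad\mathcal L=\tfrac12G^2\partial_y^2+F\partial_y.$$

Write $E^B$ for the conditional expectation. Since $v^{-1}\mathcal Ly^2\le C-cy^2$, we have $E^B\tilde Y_a^2\le C$. Put

$$\psi(a,y)=\Omega_a\frac{\phi(B_a,y)}{v(B_a,y)},\qquad\mu_u(dy)=\frac{v(u,y)}{\bar v(u)}\,p(y)\,dy.$$

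The difference in the proposition equals

$$\int_0^{A_1}\psi_a^\circ\,da+\int_{[0,A_1]\times\mathbb R}\psi\,d\nu,\tag{6.3}$$

where $\psi_a^\circ=\psi(a,\tilde Y_a)-E^B\psi(a,\tilde Y_a)$ and

$$\nu(da,dy)=da\,\{P^B(\tilde Y_a\in dy)-\mu_{B_a}(dy)\}.$$

*Step 2: the fluctuation.* Given $B$, start two independent copies of $\tilde Y$ at time $a$ from points $y<y'$. Let $\Phi$ be the scale function of $\mathcal L$, with $\Phi'(0)=1$. On $\{y\le y'\}$ define

$$\mathcal V(y,y')=2-\exp\{\Phi(y)-\Phi(y')\}+\vartheta(y^2+y'^2)\ge1.$$

The function $\Phi$ turns each copy into a local martingale. The generator of the pair, applied to the first two terms of $\mathcal V$, is therefore nonpositive. On any fixed ball it is at most $-c'/\varepsilon$, where $c'>0$ depends only on $L$ and the radius. Applied to the last term, it is at most $\vartheta\{C-c(y^2+y'^2)\}/\varepsilon$.

Choose first a large ball and then a small $\vartheta>0$. The generator applied to $\mathcal V$ is then at most $-c\mathcal V/\varepsilon$. So the probability that the copies have not met by time $a'$ is at most $\mathcal V(y,y')e^{-c(a'-a)/\varepsilon}$. It is also at most the square root of this quantity. Coupling the copies at their meeting time gives, for every $y$ and $a\le a'$,

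$$|E^B(\psi_{a'}^\circ\mid\tilde Y_a=y)|\le C|\Omega_{a'}|(1+|y|)\,e^{-c(a'-a)/\varepsilon}.\tag{6.4}$$

It follows that $E^B(\int_0^L\psi_a^\circ\,da)^2\le C\varepsilon\|\Omega\|^2$.

Given $B$, the variable $A_1\le L$ is a stopping time of $\tilde Y$, since it solves $\int_0^{A_1}da/v(B_a,\tilde Y_a)=1$. Write $\int_0^{A_1}=\int_0^L-\int_{A_1}^L$ and condition on the past of $\tilde Y$ at time $A_1$. By the strong Markov property and (6.4), the conditional mean of the last integral is at most $C(1+|Y_1|)\sqrt\varepsilon\|\Omega\|$ in absolute value. Therefore

$$E\Big|\int_0^{A_1}\psi_a^\circ\,da\Big|\le C\sqrt\varepsilon\,E\big[(1+|Y_1|)\|\Omega\|\big]\le C\sqrt{\varepsilon h}.$$

*Step 3: the conditional bias.* Define $B^\varepsilon$ by $\dot B^\varepsilon=(B-B^\varepsilon)/\varepsilon$ and $B_0^\varepsilon=0$. Put

$$\Xi^2=\varepsilon+\int_0^L(B_a-B_a^\varepsilon)^2\,da.$$

The difference $B-B^\varepsilon$ is an Ornstein–Uhlenbeck process with variance at most $\varepsilon/2$. Hence $E\Xi^2\le C\varepsilon$. Fix a Hölder continuous path $B$. We shall prove that every $\Upsilon\in C_c^\infty((0,L)\times\mathbb R)$ satisfies

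$$\Big|\int\Upsilon\,d\nu\Big|\le C\,\Xi\,\|\Upsilon\|_*,\qquad\|\Upsilon\|_*^2=\int_0^L\!\!\int\Upsilon^2p\,dy\,da.\tag{6.5}$$

This suffices. Indeed, the finite signed measure $\nu$ then has a density with respect to $p\,dy\,da$, of $L^2$ norm at most $C\Xi$. The second term in (6.3) is thus at most $C\Xi\|\Omega\|$ in absolute value, and the mean of this bound is at most $C\sqrt{\varepsilon h}$.

To prove (6.5), take a large $M$ and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([-M,M],p)$. By (3.1) and (F), $\int_y^\infty p\le Cp(y)$ for $y\ge y_0$, and $\int_{-\infty}^yp\le Cp(y)$ for $y\le y_0$. Integration by parts on each side of $y_0$ gives, for $U\in C^1[-M,M]$,

$$\|U-U(y_0)\|^2\le C\|U-U(y_0)\|\,\|U'\|.$$

If $U\in C^2$ and $U'(\pm M)=0$, then

$$\mathcal E(U):=\tfrac12\|GU'\|^2=-\langle U-U(y_0),\mathcal LU\rangle.$$

For such $U$ it follows that

$$\|U-U(y_0)\|^2\le C\mathcal E(U)\le C\|\mathcal LU\|^2,\tag{6.6}$$

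with constants independent of $M$.

Now let $U_a(y)$ solve

$$\partial_aU+\frac{\mathcal LU}{\varepsilon v(B_a,y)}=-\Upsilon,\qquad U_L=0,\qquad\partial_yU_a(\pm M)=0.$$

The equation is uniformly parabolic with Hölder coefficients. It has a solution of class $C^{1,2}$ up to the boundary (Ladyženskaja, Solonnikov and Ural'ceva, 1968, Theorem IV.5.3). We test it against $\mathcal LU$, as in the duality estimate of Pierre and Schmitt (1997):

$$\frac d{da}\mathcal E(U_a)=-2\langle\partial_aU,\mathcal LU\rangle\ge\frac{\|\mathcal LU_a\|^2}{\varepsilon L}-\varepsilon L\|\Upsilon(a,\cdot)\|^2.$$

Integrating over $[0,L]$, and using (6.6) and the equation, we obtain

$$\frac{\|U_0-U_0(y_0)\|^2}\varepsilon+\int_0^L\Big(\|\partial_aU\|^2+\frac{\|U_a-U_a(y_0)\|^2}{\varepsilon^2}\Big)da\le C\|\Upsilon\|_*^2.\tag{6.7}$$

Put $\pi_u=v(u,\cdot)/\langle v(u,\cdot),1\rangle$. This function is bounded and Lipschitz in $u$, uniformly in $y$ and in large $M$, and $\langle\pi_u,1\rangle=1$. Since $\langle1,\mathcal LU\rangle=0$, the equation gives

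$$\langle\pi_{B_a},\partial_aU\rangle=-\langle\pi_{B_a},\Upsilon\rangle.$$

The function $a\mapsto\langle\pi_{B_a^\varepsilon},U_a\rangle$ is Lipschitz. Increments of $\pi_u$ are orthogonal to constants, so almost everywhere

$$\Big|\frac d{da}\langle\pi_{B_a^\varepsilon},U_a\rangle+\langle\pi_{B_a},\Upsilon\rangle\Big|\le C|B_a-B_a^\varepsilon|\Big(\|\partial_aU\|+\frac{\|U_a-U_a(y_0)\|}\varepsilon\Big).$$

Integrate this inequality and apply (6.7), whose first term also bounds $|\langle\pi_0,U_0\rangle-U_0(y_0)|$. The result is

$$\Big|U_0(y_0)-\int_0^L\langle\pi_{B_a},\Upsilon\rangle\,da\Big|\le C\,\Xi\,\|\Upsilon\|_*.$$

By Itô's formula, $U_0(y_0)=E^B\int_0^L\Upsilon(a,\tilde Y_a^M)\,da$, where $\tilde Y^M$ is the diffusion reflected at $\pm M$. It agrees with $\tilde Y$ until it reaches the boundary, and $\tilde Y$ does not explode. Letting $M\to\infty$ gives (6.5). ∎
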